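# Compositional Safety of Large-Scale Stochastic Hybrid Systems: A Converse Theorem and Near-Optimal Local Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of stochastic hybrid subsystems that jump asynchronously on a common time grid, within given dwell-time ranges, at instants that may depend on the past. Each subsystem has a control barrier certificate with linear rates and gains. We replace the dwell-time and small-gain conditions of Zaker, Akbarzadeh, Samari and Lavaei by one weaker condition, which gives a safety bound in continuous time. For strongly connected networks, this condition is also necessary for the rates and gains to imply a failure bound proportional to the ratio of the initial and unsafe levels. The condition involves exponentially many counter configurations, but we prove that it is almost local on every graph. Certificates that read only the counters within distance $R$, and a common periodic time index, lose a fraction of the admissible coupling strength that is exponentially small in $R$, uniformly in the network size. For bounded out-degree and bounded subsystem parameters, any fixed accuracy is therefore reached by a linear program of linear size. Without the degree bound, approximation within some constant factor is NP-hard.

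**Keywords:** Stochastic hybrid systems, control barrier certificates, asynchronous jumps, small-gain reasoning, converse theorems

## 1. Introduction

Barrier certificates bound the probability that a stochastic system reaches an unsafe set, without discretizing its state space (Kushner 1967, Prajna et al. 2007). For a large network, one computes a certificate for each subsystem and combines these under a small-gain condition (Anand et al. 2022, Lavaei & Frazzoli 2024).

Zaker et al. (2024) carried out this program for subsystems that both flow and jump. Their Theorem 5.4 multiplies each certificate by an explicit function of the subsystem's own jump counter, under a dwell-time condition. Their Theorem 4.2 adds the results under a small-gain condition. Both conditions are only sufficient. This leaves open how much coupling the local certificates can really tolerate, and whether that amount can be certified at a cost that scales with the network.

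Our contribution is to answer both questions for jump instants that may depend on the past. We weight the local certificates by functions of *all* the counters and prove the following.

1. Such a weight yields a safety bound at all real times (Theorem 3.2). One exists whenever the conditions of Zaker et al. hold (Proposition 3.3).
2. If the graph is strongly connected and no weight exists, then a linear network with independent Brownian noises satisfies the same local inequalities and violates every bound proportional to the ratio of the initial and unsafe levels (Theorem 4.1).
3. On any graph, weights of radius $R$ certify at least a fraction $1-(1-h^2)^R$ of the largest admissible coupling (Theorem 5.2). The constant $h>0$ depends only on the rates and dwell times of the individual subsystems. This is our main result.
4. If every subsystem may jump at every sampling instant, a linear program with one unknown per subsystem and counter value is exact. For general dwell times and unbounded degree, the largest admissible coupling is NP-hard to approximate within some constant factor (Section 6).

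Small-gain theorems for deterministic impulsive and hybrid networks are given by Dashkovskiy et al. (2012), Dashkovskiy & Feketa (2016) and Mironchenko et al. (2018). These are sufficient conditions, and the last attaches clocks to individual subsystems. Section 7.2 shows that, in our setting, using each subsystem's own counter alone can lose a factor exponential in the dwell time.

The weights themselves are a multi-counter version of the clock-dependent copositive functions of Briat (2017). Inequalities of the same kind bound the joint spectral radius of nonnegative matrices (Blondel & Nesterov 2009, Gaubert & Stott 2020). Their sufficiency is thus to be expected. For deterministic stability they are conservative in general, and it is the noise that makes them necessary here (Example 4.3).

Truncating a value function to graph neighborhoods is known from networked decision problems. There, spatial decay comes from discounting (Qu et al. 2019) or weak interactions (Qu et al. 2020), or is assumed (Sperl et al. 2023). We derive it from the freedom to steer the counters, and it holds up to the critical coupling.

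## 2. Stochastic Hybrid Systems

### 2.1 Notation

We write $[N]=\{1,\dots,N\}$, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors or matrices are entrywise. All processes are adapted to a filtration $(\mathcal F_t)$ satisfying the usual conditions.

### 2.2 Interconnected SHS

**Definition 2.1.** An interconnected stochastic hybrid system (SHS) consists of subsystems $i\in[N]$ with states $x_i\in X_i\subseteq\mathbb R^{n_i}$ and dynamics

$$
\begin{aligned}
dx_i&=f_{1i}(x_i,\nu_i,w_i)\,dt+\sigma_i(x_i)\,d\mathbb W_i+\rho_i(x_i)\,d\mathsf P_i, && t\notin\Delta_i,\\
x_i(t)&=f_{2i}\big(x_i(t^-),\nu_i(t),w_i(t^-),\varsigma_i(t)\big), && t\in\Delta_i .
\end{aligned}
$$

Here $\nu_i$ is the control input, $w_i$ stacks the states of the neighbors of $i$, and $\mathbb W_i,\mathsf P_i$ are $(\mathcal F_t)$-Brownian and Poisson processes. The noise $\varsigma_i(t)$ has a fixed law and is independent of $\mathcal F_{t^-}$. The set $\Delta_i\subset(0,\infty)$ is infinite, and consecutive points of $\{0\}\cup\Delta_i$ differ by an element of $\{\varepsilon_{1i}\tau,\dots,\varepsilon_{2i}\tau\}$, where $\tau>0$ and $1\le\varepsilon_{1i}\le\varepsilon_{2i}$ are integers.

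The sets $S_k=\{i:k\tau\in\Delta_i\}$ form the *schedule*. We require only that $S_k$ be $\mathcal F_{k\tau^-}$-measurable.

Schedules fixed in advance are a special case. We assume that the closed loop has a càdlàg solution in $\prod_iX_i$ for all $t\ge0$.

**Definition 2.2.** Let $X_{0i},X_{ui}\subseteq X_i$ be initial and unsafe sets. Nonnegative $C^2$ functions $B_i(x_i)$ are *local certificates* if $B_i\le\mu_i$ on $X_{0i}$, $B_i\ge\beta_i>0$ on $X_{ui}$, and, under local feedback laws and at every network state,

$$
\mathcal LB_i\le-a_iB_i+\sum_{j}\phi_{ij}B_j+\eta_{1i},\qquad
\mathbb E\big[B_i(f_{2i})\big]\le d_iB_i+\sum_j\psi_{ij}B_j+\eta_{2i}. \tag{2.1}
$$

Here $\mathcal L$ is the generator of the flow, $a_i\in\mathbb R$, $d_i>0$, and $\mu_i,\eta_{1i},\eta_{2i}\ge0$. The gain matrices $\Phi=\{\phi_{ij}\}$ and $\Psi=\{\psi_{ij}\}$ are nonnegative with zero diagonal.

The certificates of Zaker et al. (2024, Definition 5.1) are of this form. In their notation, $a_i=\gamma_{1_i}$, $d_i=\gamma_{2_i}$, and $\phi_{ij}=\bar\varphi_{1_i}/\bar\kappa_j$, $\psi_{ij}=\bar\varphi_{2_i}/\bar\kappa_j$ for neighbors $j$. Like their Lemma 5.3, we use the generator inequality along the entire closed-loop flow.

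We call $(\tau,\varepsilon_1,\varepsilon_2,a,d,\Phi,\Psi)$ the *data*. Their *graph* has an edge $j\to k$ when $\phi_{kj}+\psi_{kj}>0$. Put $A=\Phi-\operatorname{diag}(a)$ and $F=e^{A\tau}\ge0$. For $S\subseteq[N]$, let $J_S$ have the rows of $\operatorname{diag}(d)+\Psi$ at indices in $S$, and the rows of the identity elsewhere. Write $d_j^S=(J_S)_{jj}$ and $g_j=e^{-a_j\tau}$.

### 2.3 Augmented SHS

Following Swikir et al. (2020) and Zaker et al. (2024), we add counters to the state. Let $\vartheta_i\in\{0,\dots,\varepsilon_{2i}-1\}$ be the number of sampling intervals completed since the last jump of $i$, or since time $0$.

A set $S$ is *admissible* at $\vartheta$ if it contains every $i$ with $\vartheta_i+1=\varepsilon_{2i}$ and no $i$ with $\vartheta_i+1<\varepsilon_{1i}$. At the end of each interval an admissible set jumps. This *transition* leads to $\vartheta^S$, where $\vartheta_i^S=0$ for $i\in S$ and $\vartheta^S_i=\vartheta_i+1$ otherwise.

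Call subsystem $i$ *periodic* if $\varepsilon_{1i}=\varepsilon_{2i}$. Let $\ell$ be the least common multiple of these periods, with $\ell=1$ if there are none. The periodic counters jointly run through a cycle of length $\ell$ starting at zero. Let $\Theta$ be the set of counter vectors whose periodic part lies on this cycle, and put

$$\bar\varepsilon=\max_i\varepsilon_{2i},\qquad D=\bar\varepsilon^{\,2}+\ell-1 .$$

Since $\ell\le\bar\varepsilon!$, the number $D$ is bounded in terms of $\bar\varepsilon$ alone.

**Lemma 2.3.** For every $n\ge\bar\varepsilon^{\,2}$, a nonperiodic counter can be steered from any value to any other in exactly $n$ transitions. Any $\vartheta\in\Theta$ can be steered to any $\vartheta'\in\Theta$ in $n$ transitions, for some $1\le n\le D$.

**Proof.** Let $e=\varepsilon_{1i}\le\bar\varepsilon-1$. Reaching the first jump takes at most $\bar\varepsilon$ transitions. Reaching the target after the last jump takes at most $\bar\varepsilon-1$. At least $(\bar\varepsilon-1)^2\ge e(e-1)$ transitions remain, and every such integer is a sum of the permitted gaps $e$ and $e+1$.

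For the second claim, choose $n\in[\bar\varepsilon^{\,2},D]$ with the residue modulo $\ell$ required by the periodic counters. Steer the other counters separately. ∎

## 3. Augmented Control Barrier Certificates

We combine the local certificates as $\mathcal B=\sum_ip_i(\vartheta,s)B_i(x_i)$, where $s$ is the time since the last sampling instant. The feedback laws are unchanged, so they remain decentralized.

**Definition 3.1.** A *weight* for the data is a map $p:\Theta\times[0,\tau]\to(0,\infty)^N$, Lipschitz in $s$, such that for all $\vartheta$, almost all $s$ and all admissible $S$,

$$
\partial_sp(\vartheta,s)+A^\top p(\vartheta,s)\le0,\qquad J_S^\top p(\vartheta^S,0)\le p(\vartheta,\tau). \tag{3.1}
$$

The first inequality gives $p(\vartheta,s)\ge e^{A^\top(\tau-s)}p(\vartheta,\tau)$. Hence $u=p(\cdot,\tau)$ is a positive solution of

$$
u(\vartheta)\ge(FJ_S)^\top u(\vartheta^S)\qquad\text{for all $\vartheta\in\Theta$ and all admissible $S$.} \tag{3.2}
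$$

Conversely, a positive solution of (3.2) gives the weight $e^{A^\top(\tau-s)}u(\vartheta)$.

**Theorem 3.2.** Consider an interconnected SHS with local certificates, and let $p$ be a weight for their data. Let $\underline p_i$ and $\bar p_i$ be the minimum and maximum of $p_i$. For $q\in[N]$, let $\beta^{(q)}$ be the sum of the $q$ smallest numbers $\underline p_i\beta_i$, and put

$$
\mu=\sum_ip_i(0,0)\mu_i,\qquad \eta=\sum_i\bar p_i\Big(\eta_{1i}+\frac{\eta_{2i}}{\varepsilon_{1i}\tau}\Big).
$$

Then, for every schedule, every $x(0)\in\prod_iX_{0i}$ and every $T\ge0$,

$$
\mathbb P\big\{\exists t\in[0,T]:\ x_i(t)\in X_{ui}\text{ for at least $q$ indices }i\big\}\le\frac{\mu+\eta T}{\beta^{(q)}}. \tag{3.3}
$$

If $\eta=0$, the bound $\mu/\beta^{(q)}$ holds on the infinite horizon.

**Proof.** Let $B=[B_1;\dots;B_N]$ and

$$C(t)=\sum_i\bar p_i\big(\eta_{1i}t+\eta_{2i}\,|\Delta_i\cap[0,t]|\big)\le\eta t .$$

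On $[0,T]$, the process $Z=\mathcal B+\eta T-C$ satisfies $Z\ge\mathcal B\ge0$.

Inside a sampling interval, Itô's formula, (2.1) and (3.1) bound the drift of $\mathcal B$ by

$$(\partial_sp+A^\top p)^\top B+p^\top\eta_1\le\sum_i\bar p_i\eta_{1i}.$$

So $Z$ is a nonnegative local supermartingale there. By Fatou's lemma it is a supermartingale, up to and including its left limit at the end of the interval.

At time $k\tau$, the set $S=S_k$ is $\mathcal F_{k\tau^-}$-measurable, and almost surely no Poisson event occurs. Therefore

$$
\begin{aligned}
\mathbb E[\mathcal B(k\tau)\mid\mathcal F_{k\tau^-}]&\le p(\vartheta^S,0)^\top J_SB(x(k\tau^-))+\sum_{i\in S}\bar p_i\eta_{2i}\\
&\le\mathcal B(k\tau^-)+C(k\tau)-C(k\tau^-).
\end{aligned}
$$

Thus $Z$ is a càdlàg nonnegative supermartingale with $Z(0)\le\mu+\eta T$. The event in (3.3) implies $\sup_{t\le T} Z(t)\ge\beta^{(q)}$, so Ville's maximal inequality gives (3.3). For $\eta=0$, let $T\to\infty$. ∎

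Zaker et al. (2024) absorb the flow coupling into an additive constant, using a bound on $\|w_i\|$. This amounts to (2.1) with $\Phi=0$ and a larger $\eta_{1i}$.

**Proposition 3.3.** Suppose the hypotheses of Theorem 5.4 of Zaker et al. (2024) hold, and that the constants constructed in its proof satisfy the small-gain condition of their Theorem 4.2. Then the corresponding data with $\Phi=0$ admit a weight in which $p_j$ depends on no counter other than $\vartheta_j$.

**Proof.** That construction supplies $\gamma_j\in(0,1)$ and positive functions $\varpi_j$ with $\varpi_j(0)=1$ such that

$$g_j\varpi_j(m+1)\le\gamma_j\varpi_j(m)\quad(0\le m<\varepsilon_{2j}),\qquad d_j\le\gamma_j\varpi_j(m)\quad(\varepsilon_{1j}\le m\le\varepsilon_{2j}).$$

Its constants satisfy $\varphi_k\ge\bar\varphi_{2_k}$ and $\kappa_j=\bar\kappa_j\min\varpi_j$. The small-gain condition therefore gives $\xi>0$ with $\sum_k\xi_k\psi_{kj}\le(1-\gamma_j)\xi_j\min\varpi_j$.

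Put $p_j(\vartheta,s)=\xi_j\varpi_j(\vartheta_j)e^{a_js}$. The first part of (3.1) holds with equality. Whether or not $j\in S$,

$$
\big(J_S^\top p(\vartheta^S,0)\big)_j\le(2-\gamma_j)\,\xi_j\varpi_j(\vartheta_j+1)\le\gamma_j(2-\gamma_j)\,p_j(\vartheta,\tau)\le p_j(\vartheta,\tau).\qquad∎
$$

**Remark 3.4.** The guarantee of Zaker et al. concerns $q=N$. It holds at the steps of a model in which a jump of one subsystem and a flow of another count as the same step. Bound (3.3) holds at every physical time and needs no bound on $w_i$. Because the horizons are measured differently, we compare the admissible gains below, and not the numerical values of the two bounds.

## 4. Necessity of the Compositional Condition

For $\sigma>0$ and independent scalar Brownian motions $\mathbb W_i$, consider the linear network on $[0,\infty)^N$ given by

$$
dv_i=(Av)_i\,dt+\sigma v_i\,d\mathbb W_i,\qquad v(k\tau)=J_{S_k}v(k\tau^-). \tag{4.1}
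$$

For every $\sigma$, the functions $B_i=v_i$ satisfy (2.1) with equality and $\eta_{1i}=\eta_{2i}=0$.

**Theorem 4.1.** Fix data whose graph is strongly connected. The following are equivalent.

(a) A weight exists.

(b) There is $C<\infty$ with the following property. Take any interconnected SHS whose local certificates have these data, with $\eta_{1i}=\eta_{2i}=0$, $\mu_i=\mu_0$ and $\beta_i=\beta_0$. For every schedule and every initial state in $\prod_iX_{0i}$, the probability of ever reaching $\prod_iX_{ui}$ is at most $C\mu_0/\beta_0$.

Moreover, if (a) fails, there are $\sigma,c_0>0$ and $\alpha\in[0,1)$ such that, for all $0<\mu_0<\beta_0$, the network (4.1) with $v(0)=\mu_0\mathbf 1$ and a suitable schedule satisfies

$$
\mathbb P\{\exists t:\ v(t)\ge\beta_0\mathbf 1\}\ge c_0(\mu_0/\beta_0)^\alpha. \tag{4.2}
$$

The idea comes from filtering. The flow (4.1) has the form of the unnormalized filter of a finite Markov chain (cf. Wonham 1965). For large $\sigma$, the noise reveals which coordinate carries the expectation, and the schedule can serve that coordinate alone.

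**Proof.** Theorem 3.2 gives (a)⇒(b). Since (4.2) contradicts (b) as $\mu_0/\beta_0\to0$, it remains to prove (4.2) when (a) fails.

*Step 1: the noise selects a coordinate.* Let $\Xi(s,t)$ be the fundamental matrix of the flow in (4.1). It depends only on the Brownian increments on $[s,t]$ and has mean $e^{A(t-s)}$. Put

$$G_k(s,t)=\exp\big(-(a_k+\sigma^2/2)(t-s)+\sigma(\mathbb W_k(t)-\mathbb W_k(s))\big).$$

Variation of constants gives

$$
\Xi_{kj}(s,t)=G_k(s,t)\,1_{\{k=j\}}+\sum_l\phi_{kl}\int_s^tG_k(r,t)\,\Xi_{lj}(s,r)\,dr .
$$

By Picard iteration $\Xi\ge0$. Hence $\Xi_{kk}\ge G_k$, and $\Xi_{kj}(s,t)>0$ whenever $\phi_{kj}>0$ and $t>s$.

Let $\sigma>1/\tau$ and $t_0=\tau-1/\sigma$. Let $\iota$ be the index maximizing $\mathbb W_k(\tau)-\mathbb W_k(t_0)$, and define

$$F^\sigma_{kj}=\mathbb E\big[\Xi_{kj}(0,\tau)\,1_{\{\iota=k\}}\big].$$

We have $\Xi_{kj}(0,\tau)\ge G_k(t_0,\tau)\,\Xi_{kj}(0,t_0)$. Independence of increments and a Gaussian change of mean then give

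$$
F_{kj}\ge F^\sigma_{kj}\ge e^{-a_k/\sigma}\,\mathbb P\{\zeta_k+\sqrt\sigma>\zeta_l\ \ \forall l\ne k\}\,(e^{At_0})_{kj},
$$

where the $\zeta_l$ are independent standard normal variables. Thus $F^\sigma\to F$ as $\sigma\to\infty$.

*Step 2: a loop with gain above one.* Let $\chi_j(\vartheta)$ be the indicator of $(j,\vartheta)=(1,0)$. Consider the multiplicative value iteration (cf. Howard & Matheson 1972)

$$
U^0=\chi,\qquad U^{n+1}_j(\vartheta)=\max\Big\{\chi_j(\vartheta),\ \max_{S\text{ admissible}}\sum_k(FJ_S)_{kj}U^n_k(\vartheta^S)\Big\}. \tag{4.3}
$$

It increases to a limit $U$, with values in $[0,\infty]$, that satisfies (3.2).

Link $(j,\vartheta)$ to $(k,\vartheta^S)$ whenever $(FJ_S)_{kj}>0$. This holds for $k=j$, and also for every edge $j\to k$ with $k\in S$. By Lemma 2.3 and strong connectivity, every pair can be reached from every other through links. If $U_1(0)$ were finite, $U$ would be finite and positive everywhere, and (a) would hold. So $U^n_1(0)>1$ for some $n$.

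Let $U^{\sigma,n}$ be defined by (4.3) with $F^\sigma$ in place of $F$. By Step 1, we can fix $\sigma$ such that $U^{\sigma,n}_1(0)>1$.

*Step 3: the schedule.* A *round* starts just before a sampling instant, with counter vector $0$, marked subsystem $1$, and $n$ moves left. With mark $j$, counters $\vartheta$ and $r\ge1$ moves left, choose an option attaining the maximum that defines $U^{\sigma,r}_j(\vartheta)$.

- If this option is $\chi_j(\vartheta)$, end the round.
- If it is a set $S$, let $S$ jump and flow for one interval. Let $\Xi$ and $\iota$ be the objects of Step 1 for that interval. Record the factor $(\Xi J_S)_{\iota j}$ and move the mark to $\iota$.

The round also ends when no moves are left. All decisions depend only on the past.

Let $Y$ be the product of the recorded factors and of $\chi$ at the final pair. Backward induction gives $\mathbb EY=U_1^{\sigma,n}(0)>1$. If $Y>0$, the round ends at $(1,0)$, and by nonnegativity $v_1$ has been multiplied by at least $Y$. A new round can then start. By the strong Markov property, its value is an independent copy of $Y$. If $Y=0$, subsystems jump only when forced from then on.

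*Step 4: from the mean to the tail.* Let $\Pi_r$ be a product of $r$ independent copies of $Y$. Suppose that $\mathbb P\{\Pi_r\ge z\}\le1/z$ for all $r$ and all $z>1$. Then

$$(\mathbb EY^\theta)^r=\mathbb E\,\Pi_r^\theta\le1/(1-\theta)\qquad\text{for all $r$ and all $\theta\in(0,1)$.}$$

This forces $\mathbb EY^\theta\le1$, and hence $\mathbb EY\le1$, a contradiction. So there are $r$, $z>1$ and $\alpha\in[0,1)$ with $\mathbb P\{\Pi_r\ge z\}=z^{-\alpha}$.

Now consider a final phase of $N\bar\varepsilon$ intervals, starting from counters $0$, in which subsystems jump only when forced. Each subsystem jumps in every $\bar\varepsilon$ consecutive transitions. By strong connectivity and Step 1, the first column of the transition matrix of this phase is almost surely positive. Choose $b\in(0,1]$ such that all entries of this column exceed $b$ with probability at least $1/2$, and such that $\mathbb P\{\Xi_{11}(0,\tau)\ge b\}\ge1/2$.

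Let $k=\lceil\log_z(\beta_0/(b^2\mu_0))\rceil$. Run the initial interval, then $kr$ rounds, then the final phase. With probability at least

$$\tfrac14z^{-\alpha k}\ge\tfrac14(b^2/z)^\alpha(\mu_0/\beta_0)^\alpha,$$

all coordinates exceed $b^2z^k\mu_0\ge\beta_0$ near the end of the last interval. This is (4.2). ∎

**Remark 4.2.** Theorem 4.1 applies to every way of combining the inequalities (2.1), linear or not, that is valid for all schedules. This includes any certificate whose decrease condition is imposed for every admissible jump set. We do not claim necessity when jump times are fixed in advance, or for bounds that decay more slowly than $\mu_0/\beta_0$.

**Example 4.3.** Stability of the noise-free comparison system does not imply (b). Take four subsystems with $\Phi=0$, $d_i=1$, $g_i=\delta$ and $\Psi=\Gamma/\delta$. The edges are $1\to2\to1$ and $1\to3\to4\to1$. The entries of $\Gamma$ are $3/4$ on the edges entering subsystem 1, and $1$ on the other edges. Subsystem 1 has gaps $\{2\tau,3\tau\}$, and the others jump at every sampling instant.

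Let $y_j(m)$ be the value of a weight $p_j$ at $\vartheta_1=m$ and $s=0$. Then (3.1) gives

$$y_1(0)\ge y_2(1)+y_3(1),\qquad y_2(1)\ge\tfrac34y_1(0),\qquad y_3(1)\ge y_4(2)\ge\tfrac34y_1(0).$$

These inequalities are incompatible, so no weight exists for any $\delta>0$.

For $\sigma=0$, the one-step matrix of (4.1) is $\delta I$ plus the rows of $\Gamma$ indexed by $S$. At $\delta=0$, the value $v_1$ at step $k\ge4$ equals $\frac34(v_1(k-2)+v_1(k-3))$ if $1\in S_k$, and zero otherwise. At most one of the two terms is nonzero, since subsystem 1 never jumps twice in a row. So all admissible products of some fixed length are strict contractions. They remain so for small $\delta>0$, and the noise-free network is exponentially stable uniformly over schedules.

## 5. Construction of Local Weights

In general, the size of (3.2) is exponential in $N$. We now show that almost nothing is lost when each $p_j$ reads only nearby counters.

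Put $y_j=e^{-a_js}p_j$ and $b_{kj}(s)=\phi_{kj}e^{(a_k-a_j)s}$. Then (3.1) becomes

$$
-\partial_sy_j(\vartheta,s)\ge\sum_kb_{kj}(s)\,y_k(\vartheta,s), \tag{5.1a}
$$

$$
y_j(\vartheta,\tau)\ge g_j\Big[d_j^Sy_j(\vartheta^S,0)+\sum_{k\in S}\psi_{kj}\,y_k(\vartheta^S,0)\Big]. \tag{5.1b}
$$

Let $V_j^R$ be the set of subsystems reachable from $j$ along at most $R$ edges. Write $\vartheta\sim_{j,R}\vartheta'$ if the two vectors agree on $V_j^R$ and on all periodic subsystems. Recall that the periodic counters only encode the time modulo $\ell\tau$. A weight is *$R$-local* if each $p_j(\cdot,s)$ is constant on the classes of $\sim_{j,R}$.

**Definition 5.1.** Let $s_l=l\tau/M$, and let $b_{kj,l}$ be the maximum of $b_{kj}$ on $[s_l,s_{l+1}]$. The program $\mathrm{LP}(R,M)$ asks for positive numbers $y_{j,l}(\vartheta)$, $0\le l\le M$, constant on the classes of $\sim_{j,R}$, such that

$$
y_{j,l}(\vartheta)\ge y_{j,l+1}(\vartheta)+\frac\tau M\sum_kb_{kj,l}\,y_{k,l}(\vartheta)\qquad(l<M), \tag{5.2a}
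$$

$$
y_{j,M}(\vartheta)\ge g_j\Big[d_j^Sy_{j,0}(\vartheta^S)+\sum_{k\in S}\psi_{kj}\,y_{k,0}(\vartheta^S)\Big]\qquad(S\text{ admissible}). \tag{5.2b}
$$

By homogeneity, positivity can be written as $y\ge1$. The constraints for $j$ involve only the periodic counters, and the counters and jumps in $V_j^{R+1}$. Hence the number of unknowns and the number of distinct inequalities (5.2) are each at most

$$
N(M+1)\,\ell\,(2\bar\varepsilon)^{\max_j|V_j^{R+1}|}. \tag{5.3}
$$

The following constants involve neither the network size, nor the graph, nor the gains:

$$
c=\min_j\min\{1,g_j,g_jd_j\},\qquad h=c^D,\qquad\bar a=\max_j|a_j|,\qquad K=2\bar a\tau+e^{2\bar a\tau}h^{-2}.
$$

**Theorem 5.2.** Consider data with an arbitrary graph, and integers $R,M\ge1$.

(i) If $\mathrm{LP}(R,M)$ is feasible, then an $R$-local weight exists.

(ii) If a weight $p$ exists for the gains $(\Phi,\Psi)$, then $\mathrm{LP}(R,M)$ is feasible for the gains

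$$
\big(\theta_Re^{-K/M}\Phi,\ \theta_R\Psi\big),\qquad\text{where }\ \theta_R=1-(1-h^2)^R .
$$

The solution can be chosen so that the right side of (3.3) for the resulting weight is at most $e^{2\bar a\tau}$ times its value for $p$.

We first prove two lemmas.

**Lemma 5.3.** Every positive solution of (5.1) satisfies $y_j(\vartheta,s)\ge h\,y_j(\vartheta',s')$ for all $j,\vartheta,\vartheta',s,s'$.

**Proof.** By (5.1a), $y_j$ is nonincreasing in $s$. With (5.1b), this gives $y_j(\vartheta,s)\ge c\,y_j(\vartheta^S,0)$. Iterate along the transitions provided by Lemma 2.3. ∎

Given a weight $p$, put $\underline y_j=g_j\min_\vartheta p_j(\vartheta,\tau)$. Consider the solutions of (3.2) that satisfy $g_ju_j(\vartheta)\ge\underline y_j$ for all $j$ and $\vartheta$. One of them is $p(\cdot,\tau)$. Since all coefficients are nonnegative, their entrywise infimum is again such a solution. Each of its entries is the left side of a constraint that holds with equality, for otherwise that entry could be lowered.

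Extend this least solution to a weight as after (3.2), and call the corresponding $y$ the *minimal solution*. It has three properties:

- $\underline y_j\le y_j(\vartheta,s)\le e^{-a_js}p_j(\vartheta,s)$.
- Equality holds in (5.1a).
- For each $(j,\vartheta)$, either $y_j(\vartheta,\tau)=\underline y_j$ or equality holds in (5.1b) for some admissible $S$.

**Lemma 5.4.** For the minimal solution and every $R\ge0$,

$$
\omega_R:=\max\Big\{1-\frac{y_j(\vartheta',s)}{y_j(\vartheta,s)}:\ j\in[N],\ s\in[0,\tau],\ \vartheta\sim_{j,R}\vartheta'\Big\}\le(1-h^2)^{R+1}.
$$

**Proof.** Lemma 5.3 gives $\omega_0\le1-h\le1-h^2$. It suffices to prove $\omega_R\le(1-h^2)\,\omega_{R-1}$ for $R\ge1$. Fix $j$, $s$ and $\vartheta\sim_{j,R}\vartheta'$.

Let admissible sets $S_1,\dots,S_n$ generate the counter vectors $\vartheta[0]=\vartheta,\vartheta[1],\dots,\vartheta[n]$. Put $\pi_0=1$ and $\pi_r=\pi_{r-1}g_jd_j^{S_r}$. Put $t_0=s$, and $t_r=0$ for $r\ge1$. Define

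$$
I_r=\sum_k\int_{t_r}^\tau b_{kj}(t)\,y_k(\vartheta[r],t)\,dt,\qquad H_r=g_j\sum_{k\in S_{r+1}}\psi_{kj}\,y_k(\vartheta[r+1],0).
$$

Applying (5.1a) and (5.1b) alternately yields

$$
y_j(\vartheta,s)\ge\sum_{r<n}\pi_r(I_r+H_r)+\pi_n\,y_j(\vartheta[n],t_n),\qquad y_j(\vartheta[n],t_n)\ge I_n+\underline y_j. \tag{5.4}
$$

*A tight sequence from $\vartheta$.* Choose the sets one after another so that (5.1b) is an equality. Stop at the first $n<D$ with $y_j(\vartheta[n],\tau)=\underline y_j$, or else at $n=D$. This gives an identity $y_j(\vartheta,s)=Q+L$, where $Q$ collects the terms in $I_r$ and $H_r$, and

$$
L=\pi_n\,\underline y_j\quad\text{if }n<D,\qquad L=\pi_D\,y_j(\vartheta[D],0)\quad\text{if }n=D .
$$

In both cases, $L$ is a value of $y_j$ multiplied by $\pi_n\ge c^n\ge h$. By Lemma 5.3, $L\ge h^2y_j(\vartheta,s)$. Therefore

$$Q\le(1-h^2)\,y_j(\vartheta,s).$$

*An imitating sequence from $\vartheta'$.* Choose admissible sets $S'_1,\dots,S'_n$ that agree with $S_1,\dots,S_n$ on $V_j^R$ and on the periodic subsystems. If $n=D$, use Lemma 2.3 to steer all the other counters so that $\vartheta'[D]=\vartheta[D]$. This can be done for all of them at once, because admissibility is a separate condition on each counter.

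Since $R\ge1$, the set $V_j^R$ contains $j$ and its out-neighbors. So (5.4) has the same coefficients for both sequences, and

$$y_j(\vartheta',s)\ge Q'+L$$

with the *same* $L$. Here $Q'$ is obtained from $Q$ by replacing each $\vartheta[r]$ with $\vartheta'[r]$.

The sum $Q$ involves $y_k$ only for out-neighbors $k$ of $j$. For these, $V_k^{R-1}\subseteq V_j^R$, so $\vartheta'[r]\sim_{k,R-1}\vartheta[r]$. It follows that $Q'\ge(1-\omega_{R-1})Q$, and

$$
y_j(\vartheta,s)-y_j(\vartheta',s)\le\omega_{R-1}Q\le(1-h^2)\,\omega_{R-1}\,y_j(\vartheta,s).\qquad∎
$$

**Proof of Theorem 5.2.** (i) Interpolate the numbers $y_{j,l}(\vartheta)$ linearly in $s$. By (5.2a), the interpolants are nonincreasing. On $(s_l,s_{l+1})$ we therefore have

$$-\partial_sy_j\ge\sum_kb_{kj,l}\,y_{k,l}\ge\sum_kb_{kj}(s)\,y_k(\vartheta,s).$$

This is (5.1a), and (5.2b) is (5.1b).

(ii) Let $y$ be the minimal solution. We first discretize it in $s$ and then localize it in $\vartheta$.

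*Discretization.* Fix $\vartheta$ and put $\Lambda_j(s)=-\partial_sy_j(\vartheta,s)=\sum_kb_{kj}(s)y_k(\vartheta,s)$. Lemma 5.3 gives $\Lambda_j(s)\le e^{2\bar a\tau}h^{-1}\Lambda_j(t)$ for all $s,t$. Integrating over $t\in[0,\tau]$, we get

$$
\tau\Lambda_j(s)\le e^{2\bar a\tau}h^{-1}y_j(\vartheta,0)\le e^{2\bar a\tau}h^{-2}y_j(\vartheta,s).
$$

Thus every $\ln y_k$ is Lipschitz in $s$ with constant $e^{2\bar a\tau}h^{-2}/\tau$. When $\phi_{kj}>0$, the function $\ln b_{kj}$ is Lipschitz with constant $2\bar a$. Hence $b_{kj}(s)y_k(\vartheta,s)\ge e^{-K/M}b_{kj,l}\,y_k(\vartheta,s_l)$ on $[s_l,s_{l+1}]$, and

$$
y_j(\vartheta,s_l)\ge y_j(\vartheta,s_{l+1})+e^{-K/M}\frac\tau M\sum_kb_{kj,l}\,y_k(\vartheta,s_l). \tag{5.5}
$$

*Localization.* Define

$$\hat y_{j,l}(\vartheta)=\min\{y_j(\vartheta',s_l):\ \vartheta'\sim_{j,R}\vartheta\}.$$

Let $\vartheta'\sim_{j,R}\vartheta$, and let $k$ be an out-neighbor of $j$. Then $\vartheta'\sim_{k,R-1}\vartheta$, and Lemma 5.4 gives, for every $l$,

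$$
y_j(\vartheta',s_l)\ge\hat y_{j,l}(\vartheta),\qquad y_k(\vartheta',s_l)\ge\theta_R\,y_k(\vartheta,s_l)\ge\theta_R\,\hat y_{k,l}(\vartheta). \tag{5.6}
$$

Apply (5.5) at a vector $\vartheta'$ attaining $\hat y_{j,l}(\vartheta)$, and use (5.6). This proves (5.2a) for the gains $\theta_Re^{-K/M}\Phi$.

Next, let $\vartheta'$ attain $\hat y_{j,M}(\vartheta)$, and let $S$ be admissible at $\vartheta$. Choose $S'$ admissible at $\vartheta'$ that agrees with $S$ on $V_j^R$ and on the periodic subsystems. Then $(\vartheta')^{S'}\sim_{j,R}\vartheta^S$. Apply (5.1b) at $(\vartheta',S')$, and use (5.6) for this pair. This proves (5.2b) for the gains $\theta_R\Psi$.

*The probability bound.* Let $\hat p$ be the weight obtained from $\hat y$ in (i). The bounds $\underline y_j\le\hat y_{j,l}(\vartheta)\le e^{-a_js_l}p_j(\vartheta,s_l)$ give

$$e^{-\bar a\tau}\underline p_j\le\hat p_j\le e^{\bar a\tau}\bar p_j,\qquad\hat p(0,0)\le p(0,0).$$

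Substituting these into (3.3) proves the last assertion. ∎

## 6. Computation of Weights

Assume that a weight exists for zero gains. Let $\lambda^*$ be the supremum of all $\lambda\ge0$ for which $(\lambda\Phi,\lambda\Psi)$ admits a weight. For strongly connected graphs, this is the exact threshold for property (b) of Theorem 4.1.

**Corollary 6.1.** Let $\delta\in(0,1)$, $R=\lceil h^{-2}\ln(2/\delta)\rceil$ and $M=\lceil2K/\delta\rceil$. For the gains $(\lambda\Phi,\lambda\Psi)$, the program $\mathrm{LP}(R,M)$ is feasible if $\lambda<(1-\delta)\lambda^*$ and infeasible if $\lambda>\lambda^*$.

Suppose that $\bar\varepsilon$, $\bar a\tau$ and $\max_j1/d_j$ are bounded. If the out-degree is bounded, the program has size $O_\delta(N)$. If $\max_j|V_j^R|=O(R)$, as on rings, its size is $N\cdot\mathrm{poly}(1/\delta)$.

**Proof.** We have $\theta_Re^{-K/M}\ge(1-\delta/2)^2\ge1-\delta$, and feasibility is preserved when gains decrease. Apply Theorem 5.2 and (5.3). ∎

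The constant $h$ can be very small, so this radius is a worst-case estimate. For an important class of dwell times, no approximation is needed.

**Proposition 6.2.** Suppose that $\varepsilon_{1j}=1$ for all $j$. Put $P=F(\operatorname{diag}(d)+\Psi)$ and $\tilde P=F(I+\Psi)$. On any graph, a weight exists if and only if there are numbers $u_j(0)\ge\dots\ge u_j(\varepsilon_{2j}-1)>0$ such that

$$
\begin{aligned}
u_j(m)&\ge\sum_kP_{kj}u_k(0)&&(0\le m\le\varepsilon_{2j}-1),\\
u_j(m)&\ge\tilde P_{jj}u_j(m+1)+\sum_{k\ne j}\tilde P_{kj}u_k(0)&&(0\le m\le\varepsilon_{2j}-2).
\end{aligned} \tag{6.1}
$$

**Proof.** If $j\in S$, column $j$ of $FJ_S$ is at most column $j$ of $P$, with equality for $S=[N]$. If $j\notin S$, it is at most column $j$ of $\tilde P$, with equality for $S=[N]\setminus\{j\}$. Since $u_k(m)\le u_k(0)$, it follows from (6.1) that $u_j(\vartheta):=u_j(\vartheta_j)$ solves (3.2).

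Conversely, let $u$ be a positive solution of (3.2). Put $\hat u_j(m)=\min\{u_j(\vartheta):\vartheta_j\le m\}$, which is nonincreasing in $m$. At a minimizer, the set $[N]$ is admissible, and so is $[N]\setminus\{j\}$ when $m\le\varepsilon_{2j}-2$. The first set resets all counters. The second resets all but the $j$th, which becomes at most $m+1$. These two instances of (3.2) give (6.1) for $\hat u$. ∎

For general dwell times, the degree bound in Corollary 6.1 cannot be dropped by any polynomial-time method, unless $\mathrm P=\mathrm{NP}$.

**Proposition 6.3.** There are a constant $\delta_0>0$ and a rational $g\in(0,1)$ such that approximating $\lambda^*$ within a factor $1+\delta_0$ is NP-hard. This holds for rational $\Psi$, with $\Phi=0$, $d_j=1$, $g_j=g$, $\varepsilon_{1j}\in\{2,3\}$ and $\varepsilon_{2j}=3$.

**Proof.** For some constant greater than one, it is NP-hard to approximate the maximum cut of a cubic graph within that factor (Alimonti & Kann 2000). Take a cubic graph on $n$ vertices, and write its maximum cut as $\kappa n/2$. Then $3/2\le\kappa\le3$.

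Create one subsystem with gaps $\{2\tau,3\tau\}$ for each vertex, and a hub with period $3\tau$. Fix a rational $\epsilon\in(0,1/30]$, and put $g=\epsilon^2$ and $\Psi=\Gamma/g$. The nonzero entries of $\Gamma$ are $2/n$ from the hub to each vertex, $\epsilon$ between adjacent vertices, and $1/\epsilon$ from each vertex to the hub. Since $\Phi=0$, a weight for $\lambda\Psi$ exists if and only if some positive $y$ satisfies

$$
y_j(\vartheta)\ge\epsilon^2y_j(\vartheta^S)+\lambda\sum_{k\in S}\Gamma_{kj}\,y_k(\vartheta^S) \tag{6.2}
$$

for all $j$, $\vartheta$ and admissible $S$. We claim that

$$
\frac{1-9\epsilon}{1+\epsilon}\le\kappa\,(\lambda^*)^3\le1. \tag{6.3}
$$

For the upper bound, let $(U,U^c)$ be a maximum cut. Give the hub counter $0$, the vertices of $U$ counter $2$, and those of $U^c$ counter $1$. The jump sets $U$, $U^c$, $\{\text{hub}\}$ are admissible in this order and restore these counters. Three applications of (6.2) give $y_{\rm hub}\ge\lambda^3\kappa\,y_{\rm hub}$.

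For the lower bound, define $\lambda$ by $(1+\epsilon)\kappa\lambda^3=1-9\epsilon$, so that $1/2\le\lambda\le1$. Let $m_v\le3$ be the number of vertices adjacent to $v$ with nonzero counter. Only these adjacent vertices can jump in the next transition. Define $y$ by the third column of the table.

| Subsystem | Hub counter | $y$ | Upper bound on the right side of (6.2) |
|---|---|---|---|
| vertex $v$ | 0 | $1$ | $7(\epsilon^2+3\epsilon)$ |
| vertex $v$ | 1 | $(1+\epsilon)\lambda^2m_v+2\epsilon$ | $2\epsilon+(1+\epsilon)\lambda^2m_v$ |
| vertex $v$ | 2 | $(1+\epsilon)\lambda/\epsilon$ | $\epsilon^2+3\epsilon+\lambda/\epsilon$ |
| hub | 0 | $1$ | $9\epsilon+(1+\epsilon)\lambda^3\kappa$ |
| hub | 1 | $5/\epsilon$ | $3\epsilon^2+4/\epsilon$ |
| hub | 2 | $3$ | $\epsilon^2+2$ |

The fourth row uses that $\sum_{v\in S}m_v(\vartheta^S)$ is the size of the cut defined by $S$. In each row the last entry is at most the third, which proves (6.3). A sufficiently small fixed $\epsilon$ completes the reduction. ∎

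## 7. Case Study

### 7.1 Ring Interconnection Topology

Consider a ring of identical subsystems with rates $(a,d)$, jump gain $\psi$, $\Phi=0$ and $\varepsilon_1=1$. Put $g=e^{-a\tau}$. Averaging over rotations, we may take all $u_j$ in (6.1) equal. Solving backward in the counter shows that a weight exists if and only if

$$
dg^m+\psi\,(g+\dots+g^m)\le1\qquad\text{for }m=1,\dots,\varepsilon_2. \tag{7.1}
$$

The condition of Zaker et al. (2024) requires $\psi<(1-\gamma)\min\varpi$, in the notation of Proposition 3.3. The table compares the two thresholds for the three pairs of rates in their ring of $1000$ subsystems, where $\tau=0.1$ and $\varepsilon_2=7$. Their free parameters $\alpha_1,\alpha_2$ are chosen optimally.

| $(a,d)$ | Threshold of Zaker et al. | Exact threshold (7.1) |
|---|---|---|
| $(0.1,\ 0.99)$ | $0.00995$ | $0.0114$ |
| $(0.451,\ 1.00001)$ | $0.0223$ | $0.0461$ |
| $(-0.21,\ 0.77)$ | $0.0111$ | $0.0142$ |

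Above the exact thresholds, property (b) of Theorem 4.1 fails.

### 7.2 Comparison Study

For longer dwell times, reading one neighboring counter can give an exponential gain. Take $n\ge2$ pairs, each with a slow subsystem $\mathsf s_k$ with gaps $\{m\tau,(m+1)\tau\}$ and a fast subsystem $\mathsf f_k$ with period $\tau$. Let $\Phi=0$, $d_j=1$ and $g_j=1/5$. The edges $\mathsf s_k\to\mathsf f_k$ and $\mathsf s_k\to\mathsf s_{k+1}$ have jump gain $1$, with indices taken modulo $n$. The edges $\mathsf f_k\to\mathsf s_k$ have jump gain $\psi$.

For a $0$-local weight, (5.1) gives $y_{\mathsf s_k}(0)\ge y_{\mathsf f_k}/5$ and $y_{\mathsf f_k}\ge\psi\,y_{\mathsf s_k}(0)/5$ at $s=0$. Every weight built from the subsystems' own counters therefore needs $\psi\le25$. This includes the weight of Proposition 3.3.

Now take the $1$-local choice $y_{\mathsf s_k}=y_{\mathsf f_k}=2^t$, where $t$ is the counter of $\mathsf s_k$. The right side of (5.1b) is as follows.

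- For $\mathsf s_k$, it is at most $(2\cdot2^{t+1}+1)/5\le2^t$.
- For $\mathsf f_k$, it equals $2^{t+1}/5$ if $\mathsf s_k$ does not jump.
- For $\mathsf f_k$, it equals $(1+\psi)/5$ if $\mathsf s_k$ jumps, which requires $t\ge m-1$.

So this choice is a weight whenever $\psi\le5\cdot2^{m-1}-1$, for every network size. For $m=10$, the certified gain rises from at most $25$ to $2559$.

## 8. Conclusion

For strongly connected stochastic hybrid networks whose jump instants may depend on the past, we identified exactly when linear local rates and gains imply a failure bound proportional to the ratio of the initial and unsafe levels. Local linear programs approach this condition exponentially fast in their radius, uniformly in the graph and the network size. Two questions remain open here: the exact threshold for jump times fixed in advance, and the best decay constant in Lemma 5.4.
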